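\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}[1]{I\{#1\}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Yp}{Y^{\mathrm{pred}}}
\newcommand{\Yc}{Y^{\mathrm{copy}}}
\newcommand{\Yu}{Y^{\mathrm{urn}}}
\newcommand{\Yt}{Y^{\mathrm{true}}}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{The cube-root barrier: worst-case accuracy of Bayesian event forecasts for semi-Markov processes.}
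\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ independent paths of a discrete-time semi-Markov process, observed up to time $h$, we wish to forecast the probability that a further path belongs to a given event. Relative frequencies have mean absolute error at most $1/(2\sqrt n)$ for every process, event and horizon. We show that no prior on semi-Markov processes has such a guarantee. With $d$ states, $h$ large and $2\leq d\leq\exp(h^{1/3})$, every posterior predictive law has worst-case error at least of order $\min\{1,dh^{1/3}/n\}$. Conversely, for finite $d$, semi-Markov beta-Stacy priors with bounded base measures and bounded non-increasing precisions have worst-case error $O(dh^{1/3}/n+d(\log n)^{5/2}/\sqrt n)$. Hence, on a fixed finite state space, uniformly consistent Bayesian forecasts exist if and only if $h=o(n^3)$, and these priors provide them. With infinitely many states there are none, for any sufficiently large fixed $h$.

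\textbf{Running head:} The cube-root barrier.
\end{abstract}

\section{Introduction}

A discrete-time semi-Markov process moves between states as a Markov chain does, but remains in each state for a time of arbitrary law \citep{Barbu2008}. We ask how accurately a Bayesian who knows only that the data come from such a process can forecast a whole path.

\citet{Arfe2018} introduced the \emph{semi-Markov beta-Stacy process}, a conjugate non-parametric prior for this model. They described its predictive laws by reinforced urns, and ran the urns to obtain forecasts over long horizons. The accuracy of their method was examined by simulation. It is natural to ask how these forecasts behave as the horizon grows, and whether a different prior could do better.

The available theory concerns other criteria. \citet{Barbu2019} give posterior concentration rates for the semi-Markov kernel. For renewal processes, \citet{Csiszar1996} find the order of the minimax cumulative logarithmic loss. \citet{Han2024} find that of the one-step-ahead risk, which \citet{Chen2026} attain in polynomial time.

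We consider $n$ independent paths observed up to a common time $h$, such as the histories of $n$ patients. A forecast is judged by its mean absolute error on the probability of an event, in the worst case over processes and events. In this problem the horizon is no obstacle in itself: the fraction of observed paths that lie in the event has error at most $1/(2\sqrt n)$.

Our first result is that every prior on semi-Markov processes pays for the horizon. With $d$ states, $h$ large and $2\leq d\leq\exp(h^{1/3})$, the worst-case error is at least of order $\min\{1,dh^{1/3}/n\}$. The prior may depend on $n$ and $h$, and the bound covers plug-in forecasts too. With infinitely many states and $h$ large, the error is at least $1/32$ for every $n$. The cause is a form of reinforcement that all mixtures of semi-Markov laws share. A forecast that tracks the holding time distribution must follow the noise in the data, and it then predicts too many equal holding times.

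Our second result is that the semi-Markov beta-Stacy process pays no more than this when $d$ is finite and its precision functions are non-increasing. The error exceeds the order $dh^{1/3}/n$ only by a term that does not depend on $h$ and vanishes as $n$ grows. Constant precisions, as used in the simulations of \citet{Arfe2018}, are included. Nothing is assumed about the moments, recurrence or mixing of the true process. For fixed $d$, small $\varepsilon$ and large $h$, the number of paths needed for error $\varepsilon$ is therefore of order $dh^{1/3}/\varepsilon$, both for these priors and for the best possible one.

The closest earlier work is on the \emph{plug-in property} \citep{Robins1997,Bickel2003,Ritov2014}. In particular, \citet{Ritov2014} show in the white noise model that a single prior cannot estimate all bounded linear functionals at rate $n^{-1/2}$. Here the functionals are probabilities, consistency itself is lost, and the threshold is determined. \citet{Awan2020} show that samples from a fitted parametric model can be distinguished from real ones, and \citet{Axelrod2019} use duplicates to detect artificially enlarged samples. On the positive side, $k$ draws with replacement from $K$ independent observations resemble real data if $k^2/K\to0$ \citep{Bickel1997}. In our problem this criterion would ask for $h=o(n)$, and it does not cover censoring or sample sizes that depend on the data.

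Throughout, $C$ denotes a universal constant, which may change from line to line. We write $\TV$ for the total variation distance, and $\kl(q,p)$ for the Kullback--Leibler divergence of the Bernoulli$(q)$ law from the Bernoulli$(p)$ law. We set $1/0=+\infty$.

Section \ref{sec:def} defines forecasts and recalls the semi-Markov beta-Stacy predictive rule. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:upper} states the upper bound and compares the two, and Section \ref{sec:urns} proves it. Section \ref{sec:end} describes what remains open.

\section{Forecasts of semi-Markov paths: definitions and basic properties}\label{sec:def}

Let $E=\{1,\ldots,d\}$ with $d\geq2$, or $E=\{1,2,\ldots\}$, and fix $l_0\in E$. A \emph{characteristic couple} $\theta=(\mathbf P,\mathbf F)$ consists of a transition matrix $\mathbf P=(P^{i,j})$ on $E$ with zero diagonal, and of laws $F^i$, $i\in E$, on the positive integers. The associated semi-Markov process enters $l_0$ at time $0$. Whenever it enters $i$, it stays for a time of law $F^i$. It then moves to a state drawn independently from the row $P^i$. Let $P_\theta$ be the law of the path $(S_0,\ldots,S_h)$. The data $D$ are $n$ independent paths of law $P_\theta$.

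\begin{definition}
A \emph{forecast} $Q$ assigns to each value of $D$ a probability $Q_D$ on $E^{h+1}$. Its \emph{risk} is
\[
\Risk_{n,h}(Q)=\sup_\theta\ \sup_{A\subseteq E^{h+1}}\ \EE_\theta\,|Q_D(A)-P_\theta(A)|.
\]
The forecast is \emph{model-based} if, for each $D$, there is a probability $\Pi_D$ on characteristic couples such that $Q_D=\int P_{\theta'}\,\Pi_D(d\theta')$.
\end{definition}

The posterior predictive law of any prior on characteristic couples is model-based. So are empirical Bayes, bagged and plug-in forecasts. The empirical law of the $n$ paths, whose risk is at most $1/(2\sqrt n)$, need not be.

\begin{remark}
The event is chosen before the data are seen. Moving $\sup_A$ inside the expectation would amount to estimating $P_\theta$ in total variation. That needs $n$ of order at least $h$ for any method, because the path may consist of a single jump at a time of arbitrary law on $h$ points.
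\end{remark}

It will be convenient to treat holding times and transitions alike.

\begin{definition}\label{def:records}
Each state $i$ has two \emph{sources}: a holding source, of law $F^i$, and a destination source, of law $P^i$. A path that enters $i$ at a time $t<h$ makes a \emph{request} to the holding source of $i$. The requested value is discovered through the \emph{questions} ``is it equal to $a$?'', $a=1,2,\ldots$, which stop at the first ``yes'' or after $a=h-t$. A ``yes'' is followed by a request to the destination source of $i$, whose questions continue until a ``yes''.

Each request leaves a \emph{record}, whose \emph{length} is the number of questions asked. The record is \emph{complete} if the last answer is ``yes'', and \emph{censored} otherwise. It \emph{reaches} $a$ if its length is at least $a$.
\end{definition}

A path is determined by its records. It makes at most $h$ requests to each source and at most $2h$ in all. Only its last record can be censored.

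\begin{example}
Let $h=6$ and consider the path $(1,1,1,2,1,1,1)$. The holding source of state $1$ has a complete record of length $3$ and a censored record of length $2$. That of state $2$ has a complete record of length $1$. The destination sources of states $1$ and $2$ have complete records of lengths $2$ and $1$.
\end{example}

Under the semi-Markov beta-Stacy prior $SMBS(\mathbf m,\mathbf c,\mathbf{F_0})$, all the $P^i$ and $F^i$ are independent. The row $P^i$ is a Dirichlet process whose base measure satisfies $0<m^i(E)<\infty$ and $m^i(\{i\})=0$. The law $F^i$ is a beta-Stacy process \citep{Walker1997}: its hazards at $a=1,2,\ldots$ are independent, with laws $Beta(c^i(a)F_0^i(\{a\}),c^i(a)F_0^i((a,\infty)))$. Here the precision $c^i$ is positive, and $F_0^i$ charges every positive integer. In the language of records, the predictive law is as follows.

\begin{proposition}[\citealp{Arfe2018}, Theorems 4.1 and 5.1]\label{prop:pred}
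Under the $SMBS(\mathbf m,\mathbf c,\mathbf{F_0})$ posterior predictive law of a new path, question $a$ to the holding source of $i$ is answered ``yes'' with conditional probability
\[
\frac{c^i(a)F_0^i(\{a\})+\#\{\text{complete records of length }a\}}{c^i(a)F_0^i([a,\infty))+\#\{\text{records that reach }a\}}.
\]
The counts include the records of this source in $D$ and those already finished by the new path. For the destination source of $i$, the two prior terms are replaced by $m^i(\{a\})$ and $m^i([a,\infty))$.
\end{proposition}

\section{A lower bound for all priors}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $C$ and $h_0$ such that the following holds for all $n\geq1$, $h\geq h_0$ and every model-based forecast $Q$.
\begin{enumerate}
\item If $2\leq d\leq\exp(h^{1/3})$, then
\[
\Risk_{n,h}(Q)\geq\frac1C\min\Big\{1,\ \frac{d\,h^{1/3}}{n}+\frac1{\sqrt n}\Big\}.
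\]
\item If $E$ is infinite, then $\Risk_{n,h}(Q)\geq1/32$.
\end{enumerate}
\end{theorem}

We first describe the processes that are hard to forecast. Their holding time laws are the paired perturbations of the uniform law used by \citet{Paninski2008}. Let $k=\lfloor(h/5)^{1/3}\rfloor\geq2$ and $M=k^2$, so that $5k^3\leq h<17k^3$. Split $\{M+1,\ldots,3M\}$ into the \emph{pairs} $\{M+2j-1,M+2j\}$, $j=1,\ldots,M$.

Choose distinct states $a_1,b_1,\ldots,a_r,b_r$, all different from $l_0$. The process stays in $l_0$ for one unit of time and moves to $a_v$, where the \emph{track} $v$ is uniform on $\{1,\ldots,r\}$. It then alternates between $a_v$ and $b_v$. If $d=2$, we instead take $r=1$ and $a_1=l_0$, and omit the first step. The holding time in $b_v$ is $1$. That in $a_v$ has law
\[
F^{a_v}(\{M+2j\})=\frac{1+\rho\sigma_{vj}}{2M},\qquad F^{a_v}(\{M+2j-1\})=\frac{1-\rho\sigma_{vj}}{2M},
\]
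where $0<\rho\leq1/2$ and $\sigma_{vj}\in\{-1,1\}$.

Let the signs $\sigma_{vj}$ be independent and uniform. A path enters $a_v$ at most $h/M+1\leq18k$ times. Hence $D$ is a function of the larger data set $D^+$ which lists, for each path, its track and its first $18k$ holding times in $a_v$. Put
\[
\widehat\sigma_{vj}=\EE[\sigma_{vj}\mid D^+],\qquad \mathcal I=\EE\Big[\max_{v}\sum_{j}\widehat\sigma_{vj}^2\Big].
\]
The proof of the theorem rests on the next lemma.

\begin{lemma}\label{lem:squares}
If $\mathcal I\leq k^2/64$, then every model-based forecast has risk at least $\rho^2/8$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:squares}]
Let $q\leq k$ and $x_1,\ldots,x_q\in\{M+1,\ldots,3M\}$. Let $[v;x_1,\ldots,x_q]$ be the set of paths that enter $a_v$ at time $1$ (time $0$ if $d=2$) and then perform $q$ cycles. In cycle $i$ they spend $x_i$ units in $a_v$ and one in $b_v$, and return to $a_v$. These cycles fit in the horizon, because $1+k(3M+1)\leq h$. Under an \emph{arbitrary} couple $\theta'=(\mathbf P,\mathbf F)$, this set has probability $\alpha_v\prod_{i\leq q}f_v(x_i)$, where
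\[
f_v(x)=F^{a_v}(\{x\})\,P^{a_v,b_v}\,F^{b_v}(\{1\})\,P^{b_v,a_v}
\]
and $\alpha_v$ is the probability of the initial entry. Both $(\alpha_v)_v$ and each $f_v$ have total mass at most $1$.

Put $\Delta_{vj}=f_v(M+2j)-f_v(M+2j-1)$. Let $u_{vj}\in[0,1]$ be the sum of $\prod_{i\leq k-2}f_v(x_i)$ over the sequences whose $k-2$ terms lie in distinct pairs, none of which is the $j$-th. We define four unions of the above sets, each over all tracks.
\begin{itemize}
\item In $A_+$ and $A_-$, $q=k-1$ and the $x_i$ lie in distinct pairs. The value $x_1$ is the element of its pair favoured by $\sigma$ in $A_+$, and the other element in $A_-$.
\item In $B_+$ and $B_-$, $q=k$ and the $x_i$ occupy exactly $k-1$ pairs. The two values that share a pair are equal in $B_+$, and different in $B_-$.
\end{itemize}
Then
\begin{align}
P_{\theta'}(A_+)-P_{\theta'}(A_-)&=\sum_{v,j}\alpha_v\,\sigma_{vj}\,\Delta_{vj}\,u_{vj},\label{eq:linear}\\
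P_{\theta'}(B_+)-P_{\theta'}(B_-)&=\binom k2\sum_{v,j}\alpha_v\,\Delta_{vj}^2\,u_{vj}.\label{eq:square}
\end{align}
For the true couple, $\alpha_v=1/r$, $\Delta_{vj}=\rho\sigma_{vj}/M$ and $u_{vj}=\prod_{i=1}^{k-2}(1-i/M)\geq1/2$. So the true value of \eqref{eq:linear} is at least $\rho/2$, and that of \eqref{eq:square} is at most $\rho^2/2$.

Suppose that the risk is less than $\rho^2/8$. Draw $\sigma$, then $D^+$, and then $\theta'$ from $\Pi_D$. Given $\sigma$, the means of \eqref{eq:linear} and \eqref{eq:square} are within $\rho^2/4$ of their true values. Since $\binom k2\geq k^2/4$,
\[
\EE\sum_{v,j}\alpha_v\sigma_{vj}\Delta_{vj}u_{vj}\geq\frac\rho4,\qquad
\EE\sum_{v,j}\alpha_v\Delta_{vj}^2u_{vj}\leq\frac{3\rho^2}{k^2}.
\]
Given $D^+$, the couple $\theta'$ is independent of $\sigma$. We may thus replace $\sigma_{vj}$ by $\widehat\sigma_{vj}$ in the first expectation. The Cauchy--Schwarz inequality now gives $\rho^2/16\leq\mathcal I\cdot3\rho^2/k^2\leq3\rho^2/64$, a contradiction.
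\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $h_0$ so that $k\geq1728$. Let $n_v$ be the number of paths on track $v$.

For point 1, take $r=\max\{1,\lfloor(d-1)/2\rfloor\}\geq d/4$. Let $\ell_v$ be the likelihood of the $18kn_v$ holding times of track $v$, relative to the uniform law on $\{M+1,\ldots,3M\}$. Let $\bar\ell_v$ be its average over the signs. The posterior law of $(\sigma_{vj})_j$ is a product measure, with density $\ell_v/\bar\ell_v$ relative to the prior. Pinsker's inequality in each coordinate gives
\[
\sum_j\widehat\sigma_{vj}^2\leq2\,\EE[\log(\ell_v/\bar\ell_v)\mid D^+].
\]
By Jensen's inequality, positive variables $X_1,\ldots,X_r$ of mean at most $1$ satisfy $\EE\max_v\log X_v\leq\log r$. We apply this to the three families
\[
1/\bar\ell_v,\qquad\ell_v\,(1+\rho^2)^{-18kn_v},\qquad e^{n_v-2n/r},
\]
and obtain
\[
\mathcal I\leq4\log r+36k\rho^2\,(2n/r+\log r).
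\]
Take $\rho^2=10^{-5}\min\{1,rk/n\}$. As $\log r\leq h^{1/3}\leq3k$, we get $\mathcal I\leq12k+0.0018k^2\leq k^2/64$. By Lemma \ref{lem:squares}, the risk is at least $C^{-1}\min\{1,dh^{1/3}/n\}$.

For the remaining term, let the holding time in $l_0$ be $1$ with probability $p$, and $h+1$ otherwise. Let it be followed by a fixed state with holding time $h$. The data are then $n$ Bernoulli$(p)$ variables, and $p$ is the probability of an event. Comparing $p=1/2$ with $p=1/2+1/(4\sqrt n)$ by the usual two-point argument, the risk is at least $1/(C\sqrt n)$.

For point 2, take $r=n^2$ and $\rho=1/2$. We have $\widehat\sigma_{vj}=0$ unless a holding time of track $v$ falls in pair $j$. Therefore
\[
\mathcal I\leq18k\,\EE\max_vn_v\leq18k\Big(1+\EE\sum_v\binom{n_v}2\Big)\leq27k\leq k^2/64,
\]
and Lemma \ref{lem:squares} applies again.
\end{proof}

\begin{remark}
We have not optimized the constants. For $d=2$ the terms $\log r$ vanish, and $h\geq40$ suffices. In this case the bound $C^{-1}\min\{1,h^{1/3}/n\}$ also holds if the data are one path of length $nh$, since such a path is again a function of $18kn$ holding times.
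\end{remark}

\section{The risk of the semi-Markov beta-Stacy forecast}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d$ be finite and $\gamma\geq1$. Let $Q$ be the posterior predictive law of an $SMBS(\mathbf m,\mathbf c,\mathbf{F_0})$ prior. Suppose that, for all $i\in E$, $c^i$ is non-increasing, $c^i(1)\leq\gamma$ and $m^i(E)\leq\gamma$. Then, for all $n\geq2$ and $h\geq1$,
\[
\Risk_{n,h}(Q)\leq C\,d\left(\frac{h^{1/3}}n+\frac{\gamma\,(\log n)^{5/2}}{\sqrt n}\right).
\]
\end{theorem}

The bound does not depend on the centering laws $F_0^i$. Together with Theorem \ref{thm:lower}, it determines how much can be gained by a change of prior.

\begin{corollary}
Fix a finite $d\geq2$ and a forecast $Q$ as in Theorem \ref{thm:upper}.
\begin{enumerate}
\item Let $n\to\infty$ and $h=h_n$. If $h_n=o(n^3)$, then $\Risk_{n,h_n}(Q)\to0$. Otherwise, no sequence of model-based forecasts has risk tending to $0$.
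\item Fix $\varepsilon>0$ below a universal constant, and let $h$ be large enough in terms of $d$, $\gamma$ and $\varepsilon$. Then $Q$ has risk at most $\varepsilon$ if $n\geq Cdh^{1/3}/\varepsilon$. Every model-based forecast has risk greater than $\varepsilon$ if $n\leq dh^{1/3}/(C\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second term in Theorem \ref{thm:upper} tends to $0$ as $n\to\infty$, and the hypotheses of point 1 of Theorem \ref{thm:lower} hold for all large $h$. Both claims follow.
\end{proof}

\section{Analysis of the reinforced urns}\label{sec:urns}

We prove Theorem \ref{thm:upper} by passing from a true path to a predicted one through two intermediate paths. The first isolates the repetitions caused by reinforcement, which produce the term $h^{1/3}/n$. The second deals with censoring and with the dependence among the observed records.

\subsection{Reduction to a total variation bound}

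We may assume that $n\geq3$, $d\leq n$ and $h\leq n^3$, as otherwise the bound is trivial. Put $L=\log n$. Fix a couple $\theta$ and an event $A$. Let $G_s$ be the true law of source $s$, and $p_s(a)=G_s(\{a\})/G_s([a,\infty))$ its hazard, defined arbitrarily if the denominator is $0$.

We generate the data from an array $\omega=(\omega_{s,k})$ of independent variables with $\omega_{s,k}\sim G_s$. The $n$ paths are run one after the other. The $k$-th request to $s$ is answered according to $\omega_{s,k}$, and leaves the \emph{data record} with \emph{label} $(s,k)$. Let $N_s(a)$ be the number of data records of $s$ that reach $a$, and put $K_s=N_s(1)\leq nh$. Let $\widetilde N_s(a)$ be the largest of $0,1,2,4,8,\ldots$ that does not exceed $N_s(a)$.

Let $\zeta$ be the sign of $Q_D(A)-P_\theta(A)$, and consider the summary
\[
Z=\big(\zeta,(K_s)_s,(\widetilde N_s)_s\big).
\]
Each $\widetilde N_s$ is non-increasing, so it is described by at most $1+\log_2(nh)$ thresholds in $\{0,\ldots,\max(h,d)\}$. Thus $Z$ takes at most $\exp(CdL^2)$ values.

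For random paths $Y$ and $Y'$ defined jointly with the data, let $\TV(Y,Y')$ be the distance between the laws of $(Z,Y)$ and $(Z,Y')$. Let $\Yp$ have law $Q_D$ given the data, and let $\Yt\sim P_\theta$ be independent of the data. Then
\begin{equation}\label{eq:reduction}
\EE|Q_D(A)-P_\theta(A)|=\EE\big[\zeta\,(\Ind{\Yp\in A}-\Ind{\Yt\in A})\big]\leq2\,\TV(\Yp,\Yt).
\end{equation}

We measure how heavily a path $Y$ draws on the data by
\[
W(Y)=\sum_s\ \sum_{\text{records of $Y$ from $s$}}\frac1{\widetilde N_s(\text{length of the record})},
\]
which is a function of $(Z,Y)$.

\begin{lemma}\label{lem:W}
$\EE\min\{1,W(\Yt)\}\leq CdL/n$.
\end{lemma}

\begin{proof}
Let $N_s^+(a)$ count the records of $s$ that reach $a$ in the data and in $\Yt$ together. Define $W^+$ as $W(\Yt)$, with $N_s^+$ in place of $\widetilde N_s$. Order the records of $s$ in all $n+1$ paths by decreasing length. At the length of the $k$-th, $N_s^+$ is at least $k$. As the $n+1$ paths are exchangeable,
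\[
\EE W^+\leq\frac{2d\,(1+\log((n+1)h))}{n+1}.
\]
At most $W^+N_s^+(a)$ records of $\Yt$ from $s$ reach $a$. So, if $W^+\leq1/2$, then $\widetilde N_s\geq N_s/2\geq N_s^+/4$. In all cases $\min\{1,W(\Yt)\}\leq4W^+$.
\end{proof}

\subsection{The cost of repeated values}

\begin{definition}
Let $K\geq1$. A source follows the \emph{$K$-rule} if its $j$-th request is treated as follows, where $g$ is the number of its earlier requests that were fresh. With probability $(K-g)/(K+j-1)$ the request is \emph{fresh}. Otherwise it \emph{repeats} the value of an earlier request. Each earlier fresh request is repeated with probability $2/(K+j-1)$, and each other earlier request with probability $1/(K+j-1)$. Under the $0$-rule all requests are fresh.
\end{definition}

Suppose that the fresh values are independent with law $G$. The $K$-rule then describes a P\'olya urn that starts with $K$ balls, whose colours are independent with law $G$. Equivalently, the values are sampled independently from $K$ such atoms with $Dirichlet(1,\ldots,1)$ weights \citep{Blackwell1973}.

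Let $\Yu$ be the path in which each source $s$ follows the $K_s$-rule, with fresh values drawn from $G_s$ independently of everything else.

\begin{lemma}\label{lem:ties}
$\TV(\Yu,\Yt)\leq Cd\,(h^{1/3}+\sqrt d)/n$.
\end{lemma}

\begin{proof}
Condition on the data, so that the $K_s$ are constants. Under both laws the sources are independent, and the probability of a path is a product over sources. The likelihood ratio of $\Yu$ to $\Yt$ is thus $\prod_s\ell_s$, where $\ell_s$ is the ratio obtained when only $s$ follows its $K_s$-rule. Since $(1-\prod_s\ell_s)_+\leq\sum_s(1-\ell_s)_+$, it suffices to change one source at a time and add the distances.

Fix $s$ with $K_s\geq1$ and write $G=G_s$. Put $\beta=h^{1/3}$ for a holding source and $\beta=\sqrt d$ for a destination source. Let $\kappa$ be the number of requests that the path makes to $s$. For an integer $q\geq0$ chosen below, stop the path if it is about to make request $q+1$ to $s$. Let $\nu_K$ be the law of the stopped path when $s$ follows the $K$-rule, and $\nu_\infty$ its true law. Write $\EE_K$ and $\EE_\infty$ for the corresponding expectations. We claim that, for a universal $C_1\geq1$ and all $K\geq1$,
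\begin{equation}\label{eq:step}
\TV(\nu_K,\nu_{K+1})\leq C_1\beta K^{-2}\,\EE_{K+1}\min\{\kappa,q\}.
\end{equation}

To prove \eqref{eq:step} we use the merging step of the coalescent \citep{Kingman1982}. Take $K+1$ atoms with $Dirichlet(1,\ldots,1)$ weights, and force a uniformly chosen pair of them to have the same value. This leaves $K$ atoms with independent values, and with $Dirichlet(2,1,\ldots,1)$ weights in random order. Averaging over the order makes the density of the weights constant. Hence the $K$-rule is obtained from the $(K+1)$-rule by giving the values $x_1,\ldots,x_{K+1}$ the density
\[
1+\binom{K+1}2^{-1}\sum_{u<v}H(x_u,x_v),\qquad H(x,y)=\frac{\Ind{x=y}}{G(\{x\})}-1,
\]
with respect to $G^{\otimes(K+1)}$.

Work under the $(K+1)$-rule, and number the atoms in order of first appearance. Let $\mathcal F_v$ be generated by the other sources, the sequence of atom numbers, and $x_1,\ldots,x_v$. Then $x_{v+1}\sim G$ is independent of $\mathcal F_v$. The number $\tau\leq\min\{\kappa,q\}$ of atoms used by the stopped path is a stopping time, and that path is $\mathcal F_\tau$-measurable. As $H$ has mean $0$ in each argument, conditioning the density on $\mathcal F_\tau$ gives
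\[
\TV(\nu_K,\nu_{K+1})\leq K^{-2}\,\EE_{K+1}\Big|\sum_{u<v\leq\tau}H(x_u,x_v)\Big|.
\]

Let $M=\lceil h^{2/3}\rceil$ for a holding source and $M=d$ otherwise. Merge all values above $M$ into one. Let $\bar x$, $\bar G$ and $\bar H$ be the resulting value, law and kernel. For a destination source $\bar H=H$. For a holding source,
\[
H(x,y)-\bar H(x,y)=\Ind{x,y>M}\Big(\frac{\Ind{x=y}}{G(\{x\})}-\frac1{G((M,\infty))}\Big),
\]
whose absolute value has mean at most $2\Ind{x>M}$ when $y\sim G$. On $\{\tau\geq v\}$, the values $x_1,\ldots,x_{v-1}$ are the durations of distinct completed visits, so at most $h/M$ of them exceed $M$. The contribution of $H-\bar H$ is therefore at most $2(h/M)\,\EE_{K+1}\tau$.

Next, $\bar H(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi(x)$ has coordinates
\[
\big(\Ind{\bar x=z}-\bar G(\{z\})\big)\big/\bar G(\{z\})^{1/2},\qquad z\text{ in the support of }\bar G.
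\]
This vector has mean $0$, covariance at most the identity, and mean squared norm at most $M$. Put $\xi_v=\sum_{u\leq v}\phi(x_u)$. The martingale $\sum_{v\leq\tau}\langle\xi_{v-1},\phi(x_v)\rangle$ has predictable quadratic variation at most $\tau\max_{v\leq\tau}\|\xi_v\|^2$. A square-integrable martingale $X$ started at $0$ satisfies $\EE\sup|X|\leq C\,\EE\langle X\rangle^{1/2}$, where $\langle X\rangle$ is its total predictable quadratic variation \citep{Burkholder1970}. Also, $\EE_{K+1}\max_{v\leq\tau}\|\xi_v\|^2\leq4M\,\EE_{K+1}\tau$ by Doob's inequality and Wald's identity. The Cauchy--Schwarz inequality bounds the contribution of $\bar H$ by $C\sqrt M\,\EE_{K+1}\tau$. This proves \eqref{eq:step}.

Now put $t=K_s/(4C_1\beta)$, $q=\lfloor t\rfloor$ and $\delta=\sup_{K\geq K_s}\TV(\nu_K,\nu_\infty)$. Clearly $\nu_K\to\nu_\infty$ as $K\to\infty$. Summing \eqref{eq:step}, and using $\sum_{K\geq K_s}K^{-2}\leq2/K_s$, we get
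\[
\delta\leq\frac1{2t}\big(\EE_\infty\min\{\kappa,q\}+q\delta\big),\qquad\text{so that}\qquad\delta\leq\EE_\infty\min\{1,\kappa/t\}.
\]
The true path is stopped only if $\kappa>t$, which also has probability at most $\EE_\infty\min\{1,\kappa/t\}$. The distance between the unstopped laws is thus at most
\[
2\,\EE_\infty\min\{1,\kappa/t\}\leq C\beta\,\EE_\infty\frac{\kappa}{K_s+\kappa}.
\]
Finally, average over the data. The last ratio is the share of the requests to $s$ made by one of $n+1$ exchangeable paths, so its mean is at most $1/(n+1)$. Summing over the $2d$ sources gives the result.
\end{proof}

\subsection{Copying records from the data}

We now take the fresh values from the data. We will show that, to an observer who knows only $Z$ and the records copied so far, the next copied record has nearly the true hazards. The principle is that conditioning independent variables on an event of moderate probability changes a typical one only slightly, as in \citet{Csiszar1984}. The use of a short ``advice'' below is in the spirit of \citet{Unruh2007}.

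In the path $\Yc$, each source $s$ follows the $K_s$-rule, and fresh requests are answered by \emph{picks}. At $(s,a)$, a data record of $s$ is \emph{available} if it reaches $a$ and has never been picked. A pick at $(s,a)$ chooses an available record uniformly, and copies its answers to the questions $a,a+1,\ldots$. A fresh request begins with a \emph{first pick} at $(s,1)$. If the chosen record is censored with length $b$, and question $b+1$ has to be asked, there is a \emph{re-pick} at $(s,b+1)$, and so on.

Each pick is preceded by a \emph{check}. If the check fails, no more picks or checks are made. From then on, all questions in fresh requests, including the current one, are answered with the true hazards, as in $\Yu$. There are at most $2h$ checks. The check at $(s,a)$ involves the following quantities.
\begin{itemize}
\item $V$ is the number of available records.
\item $R$ is the number of re-picks so far, counting the coming pick if it is one.
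\item The \emph{load} $w$ is $1/\widetilde N_s(a)$ plus the terms of $W$ that belong to the records already finished by the path. It does not decrease from one check to the next. However the path continues, $w\leq W(\Yc)$.
\item The \emph{transcript} $\eta$ lists $Z$, the outcomes of the $K_s$-rules so far, the labels and records of the earlier picks, and the value of $V$ at all checks up to the present one. It determines $w$, $R$ and the path built so far.
\item $\Gamma_\eta$ is the set of arrays $\omega$ that produce the listed $Z$, records and values of $V$.
\item $B_\eta\supseteq\Gamma_\eta$ is the product set that constrains only the picked entries. It requires $\omega_{s,k}$ to equal the length of its record if this is complete, and to exceed it if this is censored.
\item $J=-\log\PP(\Gamma_\eta\mid B_\eta)$.
\end{itemize}
Put $\Lambda=\lceil\log_2(4n^2h^2)\rceil$, so that $L\leq\Lambda\leq CL$, and $w_*=1/(2\Lambda\sqrt{nL})$. With a universal constant $C_2$ chosen below, the check is passed if
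\begin{enumerate}
\item[(a)] $w\leq w_*$;
\item[(b)] the coming pick is at most the $\Lambda$-th of its request;
\item[(c)] $R\leq\Lambda(4nw+L)$;
\item[(d)] $J\leq C_2(dL^2+RL)$.
\end{enumerate}
The outcome is a function of the transcript. Hence, for each transcript that can occur,
\begin{equation}\label{eq:transcript}
\PP(\eta\mid\omega)=\pi(\eta)\,\Ind{\omega\in\Gamma_\eta},
\end{equation}
where $\pi(\eta)$ is the product of the $K_s$-rule probabilities and of the factors $1/V$ of the earlier picks. In particular, the law of $\omega$ given $\eta$ is $\PP(\cdot\mid\Gamma_\eta)$.

\begin{lemma}\label{lem:picks}
If $C_2$ is large enough, the following hold.
\begin{enumerate}
\item At a passed check at $(s,a)$, at most $wN_s(a)$ finished records of $\Yc$ from $s$ reach $a$, and at most $\Lambda wN_s(a)$ picked data records of $s$ do. Thus $V\geq N_s(a)/2>0$. The sum of $1/V$ over all picks up to the coming one is at most $2\Lambda w$.
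\item The probability that a check fails while (a) holds is at most $3/n$.
\item At a passed check at $(s,a)$ with transcript $\eta$, let $q_b$ be the probability that the picked record answers ``yes'' to question $b\geq a$, given $\eta$ and given that it reaches $b$. Given $\eta$, the expected sum of $\kl(q_b,p_s(b))$ over the questions answered by this record is at most $J/V$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Point 1.} As $w$ is finite, $N_s(a)\geq1$. Each finished record from $s$ that reaches $a$ contributes at least $1/N_s(a)$ to $w$, which gives the first count. A picked data record that reaches $a$ was used by a finished request whose record also reaches $a$. By (b), each request uses at most $\Lambda$ picks, which gives the second count. By (a), $\Lambda w\leq1/2$, so $V\geq N_s(a)/2$. It follows that each term $1/V$ is at most twice the contribution of its request to $w$.

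\emph{Point 2.} We consider (b), (c) and (d) in turn. After a uniform pick among $V$ records, only those that are strictly longer can be available for the next pick of the same request. Their expected number is at most $V/2$. So a given request makes $\Lambda$ picks with probability at most $nh\,2^{1-\Lambda}$. There are at most $2h$ requests, and (b) fails with probability at most $1/n$.

There are at most $n$ censored data records. Given the data and the past, a first pick from $s$ therefore chooses one with probability at most $2n/K_s$. At any check, these probabilities have added up to at most $2nw$. Let $X$ count the censored first picks, and let $X'$ be the sum of their conditional probabilities over all first picks so far. Then $\exp(X-2X')$ is a supermartingale. By the maximal inequality, with probability at least $1-1/n$ we have $X\leq4nw+L$ at all checks. If (b) holds, then $R\leq\Lambda X$, and (c) follows.

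For (d), define the \emph{advice} of a transcript. It consists of $Z$ and, for each re-pick, the ordinal number of its request, the values of $a$ and $V$, and the label chosen, if already chosen. At most $\exp(C(dL^2+RL))$ advices have $R$ re-picks. Fix an advice and an integer $i\leq2h$, and consider the following simulation, which reads $\omega$ but does not generate the data. It runs the $K_s$-rules with the $K_s$ given by the advice. It makes each first pick uniformly among the labels $(s,k)$, $k\leq K_s$, not yet picked. It answers question $b$ by comparing $b$ with the entry of $\omega$ at the current label. When the advice calls for a re-pick, it declares the current record censored, and takes $V$ and the new label from the advice.

Let $\eta$ be a possible transcript of the $i$-th check with this advice. If $\omega\in B_\eta$, the simulation produces $\eta$ at its $i$-th check with probability at least $\pi(\eta)$. Different transcripts are disjoint outcomes, so $\sum_\eta\pi(\eta)\PP(B_\eta)\leq1$. By \eqref{eq:transcript}, the probability that $\Yc$ reaches the $i$-th check with this advice and with $J>x$ is
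\[
\sum_{\eta:\,J>x}\pi(\eta)\,\PP(B_\eta)\,e^{-J}\leq e^{-x}.
\]
Take $x=C_2(dL^2+RL)$, and sum over $i$, $R\leq2h$ and the advices. For $C_2$ large, (d) fails with probability at most $1/n$.

\emph{Point 3.} For $b\geq a$, let $n_b$ be the number of available records that reach $b$. Let $e_b$ be the number of those that are complete with length $b$. Write $\bar n_b$ and $\bar e_b$ for their means given $\Gamma_\eta$. As $V$ is constant on $\Gamma_\eta$, the picked record reaches $b$ with probability $\bar n_b/V$, and $q_b=\bar e_b/\bar n_b$. If $\bar n_b=0$, set $q_b=p_s(b)$. It remains to show that $\sum_{b\geq a}\bar n_b\,\kl(q_b,p_s(b))\leq J$.

Under $\PP(\cdot\mid B_\eta)$ the entries of $\omega$ are independent, and those whose labels are not listed in $\eta$ keep their original laws. Reveal the listed entries, and then generate the data question by question. Whenever a question $b\geq a$ is put to an unlisted entry of $s$, the answer is ``yes'' with conditional probability $p_s(b)$. Hence the likelihood ratio
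\[
U=\prod_{b\geq a}\Big(\frac{q_b}{p_s(b)}\Big)^{e_b}\Big(\frac{1-q_b}{1-p_s(b)}\Big)^{n_b-e_b},
\]
in which factors with exponent $0$ are omitted, satisfies $\EE[U\mid B_\eta]\leq1$. So $\EE[U\mid\Gamma_\eta]\leq e^J$. By Jensen's inequality,
\[
\sum_{b\geq a}\bar n_b\,\kl(q_b,p_s(b))=\EE[\log U\mid\Gamma_\eta]\leq J.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:copy}
$\TV(\Yc,\Yt)\leq Cd\,(h^{1/3}/n+L^{5/2}/\sqrt n)$.
\end{lemma}

\begin{proof}
We may assume that $dL/n\leq w_*$, as otherwise the bound is trivial. Choose levels $0=w_0<w_1<\cdots<w_{l_*}=w_*$ with $dL/n\leq w_1<2dL/n$, and $w_l=2w_{l-1}$ for $l\geq2$. Define $Y^l$ as $\Yc$, with (a) replaced by $w\leq w_l$. Then $Y^0$ has the law of $\Yu$, and $Y^{l_*}=\Yc$. Put $\delta_l=\TV(Y^l,\Yt)$.

The constructions of $Y^{l-1}$ and $Y^l$ coincide unless they reach a check with $w>w_{l-1}$. This has probability at most
\[
\PP(W(Y^{l-1})>w_{l-1})\leq\PP(W(\Yt)>w_{l-1})+\delta_{l-1}.
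\]
Condition on the transcript at the first such check. We compare the two laws of the subsequent $K_s$-rule outcomes and answers. In $Y^l$, we also reveal the transcript at each check and, before each question, whether the current picked record reaches it. The conditional law of each outcome or answer then agrees with that in $Y^{l-1}$, except for copied answers. These have probability $q_b$ instead of $p_s(b)$.

By the chain rule, convexity and point 3 of Lemma \ref{lem:picks}, the divergence of the continuation of $Y^l$ from that of $Y^{l-1}$ is at most the expected sum of $J/V$ over the picks of $Y^l$. At each of these, (c), (d) and $nw_l\geq dL$ give $J\leq CL^2nw_l$. By point 1 of the same lemma, the divergence is at most $CL^3nw_l^2$. By Pinsker's inequality, the conditional distance is at most $\varepsilon_l=CL^{3/2}\sqrt n\,w_l$. Thus
\[
\delta_l\leq(1+\varepsilon_l)\,\delta_{l-1}+\varepsilon_l\,\PP(W(\Yt)>w_{l-1}).
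\]
The choice of $w_*$ gives $\sum_l\varepsilon_l\leq C$. Moreover, $\sum_{l\geq2}w_l\Ind{W>w_{l-1}}\leq4\min\{1,W\}$. Iterating,
\[
\delta_{l_*}\leq C\delta_0+CL^{3/2}\sqrt n\,\big(w_1+\EE\min\{1,W(\Yt)\}\big).
\]
The result follows from Lemmas \ref{lem:W} and \ref{lem:ties}, because $d\leq n$.
\end{proof}

\subsection{Comparison with the predictive law}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first generate $\Yp$ by picks, following the redistribution to the right of \citet{Efron1967}. The prior is represented by weighted fictitious records. For each $a$, the holding source of $i$ has a complete record of length $a$ and weight $c^i(a)F_0^i(\{a\})$. It also has a censored record of length $a$ and weight $(c^i(a)-c^i(a+1))F_0^i((a,\infty))\geq0$. The total weight that reaches $a$ telescopes to $c^i(a)F_0^i([a,\infty))$. The destination source of $i$ has a complete record of length $a$ and weight $m^i(\{a\})$. The fictitious records of any source weigh at most $\gamma$ in all. Data records and finished records of the new path have weight $1$.

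To answer a request, choose a record of its source with probability proportional to weight, and copy its answers. If it is censored with length $b$, choose again in the same way among the records that reach $b+1$, and so on. By induction on $a$, the record that answers question $a$ is distributed in proportion to weight among those that reach $a$. By Proposition \ref{prop:pred}, this procedure generates $\Yp$.

Given the data, we couple $\Yp$ with $\Yc$ step by step, until they disagree or a check fails. A pick prevented by a failed check is not counted as a disagreement.

Consider the start of the $j$-th request to $s$, after $R$ re-picks. We match the choices of $\Yp$ to those of $\Yc$ as follows.
\begin{itemize}
\item Choosing a finished record of the new path corresponds to repeating its request.
\item Choosing a complete data record that was the first pick of an earlier request corresponds to repeating that request.
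\item Choosing an available record corresponds to a fresh request with that first pick.
\end{itemize}
Each such choice has probability at most $1/(K_s+j-1)$ in $\Yp$. The $K_s$-rule allots at least this much to each of them, because $V\leq K_s-g$. The unmatched records are the fictitious ones, the censored first picks and the re-picks. They weigh at most $\gamma+2R$. So the conditional probability of a disagreement is at most $(\gamma+2R)/K_s$.

Consider next a re-pick at $(s,a)$ after a passed check. By point 1 of Lemma \ref{lem:picks}, the records that reach $a$ but are not available weigh at most $\gamma+2\Lambda wN_s(a)$. The total weight that reaches $a$ is at least $N_s(a)\geq1/w$. So the conditional probability of a disagreement is at most $(\gamma+2\Lambda)w$.

Write $W=W(\Yc)$. The sum of $1/K_s$ over all requests is at most $W$. By (c), at most $\Lambda(4nW+L)$ re-picks are made. The sum $\Sigma$ of the above bounds along $\Yc$, up to a failed check, is therefore at most $C\gamma L^2(nW+L)W$. As $L^2\leq C\sqrt n$,
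\[
\min\{1,\Sigma\}\leq\min\{1,C\gamma L\sqrt n\,W\}.
\]
By stopping just before the running sum exceeds $1$, we see that a disagreement has probability at most $2\,\EE\min\{1,\Sigma\}$. By point 2 of Lemma \ref{lem:picks}, a check fails with probability at most $3/n+\PP(W>w_*)$. Since $1/w_*\leq CL^{3/2}\sqrt n$,
\[
\TV(\Yp,\Yc)\leq\frac3n+3\,\EE\min\{1,C\gamma L^{3/2}\sqrt n\,W(\Yc)\}.
\]
The last integrand is a function of $(Z,\Yc)$ with values in $[0,1]$. Replacing $\Yc$ by $\Yt$ and using Lemma \ref{lem:W},
\[
\TV(\Yp,\Yt)\leq4\,\TV(\Yc,\Yt)+C\gamma dL^{5/2}/\sqrt n.
\]
The theorem follows from Lemma \ref{lem:copy} and \eqref{eq:reduction}, as no constant depends on $\theta$ or $A$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For worst-case event forecasts on a fixed finite state space and long horizons, no prior on semi-Markov processes needs fewer paths than the semi-Markov beta-Stacy priors of Theorem \ref{thm:upper}, beyond a constant factor. In particular, making the components of the prior dependent, as suggested by \citet{Arfe2018}, cannot change the order. To remove the factor $h^{1/3}$ one must forecast outside the model, although the model is correct.

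The events behind Theorem \ref{thm:lower} involve many holding times at once. We do not claim the same lower bound for the one-dimensional probabilities $P_\theta(S_h=j)$. We do not know whether, for fixed $d$, the semi-Markov beta-Stacy forecasts of these are accurate uniformly in $h$.

For bounded $\gamma$, and under the hypotheses of point 1 of Theorem \ref{thm:lower}, our two bounds agree up to a constant when $n\leq h^{2/3}/(\log h)^5$. For larger $n$ they may differ by a factor of order up to $d(\log n)^{5/2}$. Finally, Theorem \ref{thm:upper} uses independent paths and non-increasing precisions. We leave open its extension to a single long path and to general precision functions.

\end{document}
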